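# Compatible Preconditioners for Multioperator Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The splitting framework of Alcantara, Dao and Takeda lets each of $n$ monotone operators enter through a resolvent with its own preconditioner, while only $n-1$ vectors are stored. We determine which tuples of preconditioners can be used. They are the squared sides of nondegenerate operator polygons of zero area. In finite dimensions, no other nonexpansive frugal splitting with the same memory admits more tuples. Our main result is that preconditioners lying within a factor $\kappa$ of a common metric can always be used if and only if $\kappa<\cot^2(\pi/2n)$, for every $n\ge3$. The resulting algorithm is explicit and converges in every Hilbert space. From this threshold on, the order of the operators matters: any set of cyclic orders can be the set of usable ones, and deciding whether a usable order exists is NP-hard. In dimension $d$, a usable order exists when each preconditioner is at most a fraction $c/\log d$ of the sum of all of them, and the logarithm is necessary.

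**Mathematics Subject Classification (MSC 2020):** 47H05, 47J25, 65K10, 15A83.

## 1. Introduction

Let $\mathcal H\neq\{0\}$ be a real Hilbert space and let $n\ge2$. We study the problem

$$\text{find } x\in\mathcal H \text{ such that } 0\in\sum_{i=1}^nA_ix, \tag{1.1}$$

where each $A_i$ is maximally monotone and is available through the map $(D_i+A_i)^{-1}$. Here $D_i$ is a prescribed *preconditioner*, that is, a bounded, self-adjoint, strongly monotone linear operator. Different operators may call for different preconditioners. For example, one resolvent may be cheap in metrics that are diagonal in the standard basis, and another in metrics that are diagonal in the Fourier basis.

Alcantara, Dao and Takeda [2] accommodate such resolvents through the iteration

$$x_i^k=(D_i+A_i)^{-1}\Big((\mathbf M\mathbf z^k)_i-\sum_{j<i}L_{ij}x_j^k\Big),\qquad \mathbf z^{k+1}=\mathbf z^k-\lambda\mathbf M^*\mathbf x^k, \tag{1.2}$$

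in which one can take $\mathbf z^k\in\mathcal H^{n-1}$. The operator $\mathbf L=[L_{ij}]$ is block lower triangular with $L_{ii}=D_i$. Let $\Omega=\{(x,\dots,x):x\in\mathcal H\}$. Assumptions B and E of [2] require of $\mathbf L$ exactly that, for some $\alpha>0$,

$$\sum_{i,j=1}^nL_{ij}=0\qquad\text{and}\qquad\langle\mathbf L\mathbf x,\mathbf x\rangle\ge\alpha\operatorname{dist}(\mathbf x,\Omega)^2\quad\forall\mathbf x\in\mathcal H^n. \tag{1.3}$$

We call such an $\mathbf L$ a *coupling*, and we call the ordered tuple $(D_1,\dots,D_n)$ *compatible* if it has a coupling. In [2], the preconditioners are read off from a given $\mathbf L$. This paper treats the converse question: *which tuples of preconditioners are compatible?*

### 1.1. Settings motivating the question

#### 1.1.1. Scalar preconditioners

Scalar preconditioners are inverse step sizes. For $n=2$ and $\dim\mathcal H\ge2$, Ryu [11] proved that unconditional convergence without lifting forces the two step sizes to agree. Malitsky and Tam [9] showed that $n-1$ stored vectors are necessary and sufficient for $n$ operators. Åkerman, Chenchene, Giselsson and Naldi [1] described all averaged frugal methods with this memory and scalar coefficients.

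#### 1.1.2. Structured preconditioners

Barkley and Bassett [3] obtain diagonal preconditioners by choosing separate coefficient matrices for each coordinate. Xue and Zhang [14] place a metric on each edge of a tree, so that $D_i$ is the sum of the metrics on the edges at node $i$. In the first construction the $D_i$ commute, and in the second they satisfy a linear relation. We know of no earlier work that decides whether prescribed noncommuting preconditioners can be used with $n-1$ stored vectors.

### 1.2. Contributions

1. We characterize compatibility by an operator polygon of zero area and by a dual inequality (Propositions 3.1 and 3.2). In finite dimensions, compatibility is also necessary for nonexpansive frugal splittings with minimal memory and arbitrary matrix coefficients (Theorem 3.8).

2. We prove that $D\preceq D_i\preceq\kappa D$ guarantees compatibility exactly when $\kappa<\cot^2(\pi/2n)$ (Theorem 3.7). The coupling is explicit and deforms that of the Malitsky–Tam method. For commuting preconditioners the threshold is $(n-1)^2$.

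3. We show that compatibility depends on the order of the operators, with no symmetries other than rotation and reversal. Deciding whether a compatible order exists is NP-hard (Theorem 4.1).

4. We show that the largest $\varepsilon$ for which $D_i\preceq\varepsilon\sum_jD_j$ guarantees a compatible order in $\mathbb R^d$ is of order $1/\log d$ (Theorem 4.2).

### 1.3. Organization of the paper

Section 2 fixes notation and states the external results that we use. Section 3 contains the characterization, the algorithm and the main theorems. Section 4 treats the order of the operators and compares our results with earlier work. Section 5 proves Theorems 3.7, 4.1 and 4.2. The remaining proofs are in the appendix.

## 2. Preliminaries

For a self-adjoint operator $S$, we write $S\succeq0$ if it is monotone and $S\succ0$ if it is strongly monotone. We set $\|x\|_S^2=\langle Sx,x\rangle$ and $\mathbf L_s=\frac12(\mathbf L+\mathbf L^*)$. Note that (1.3) implies $\mathbf L_s\succeq0$ and $\ker\mathbf L_s=\Omega$.

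Block indices on $\mathcal H^n$ are read modulo $n$, except that triangularity refers to the order $1,\dots,n$. The cyclic difference operator is $(\Delta\mathbf y)_i=y_i-y_{i-1}$. It vanishes on $\Omega$ and maps $\Omega^\perp$ bijectively onto itself, and $(\Delta^*\mathbf x)_i=x_i-x_{i+1}$.

In $\mathbb R^2$, we write $e(\varphi)=(\cos\varphi,\sin\varphi)$, and $R(\varphi)$ is the reflection across the line spanned by $e(\varphi)$. Logarithms are natural.

**Fact 2.1** ([2, Proposition 3.1, Theorem 4.3 and Remark 4.6], monotone case). *Let $\mathbf L$ be a coupling, let $\mathbf M:\mathcal H^{n-1}\to\mathcal H^n$ be bounded and linear with range $\Omega^\perp$, and suppose that $\beta\mathbf M\mathbf M^*\preceq\mathbf L_s$ and $0<\lambda<2\beta$. Then (1.2) has a fixed point if and only if (1.1) has a solution. In that case $\mathbf z^k$ converges weakly, and $x_1^k,\dots,x_n^k$ converge weakly to one solution of (1.1).*

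**Fact 2.2** (Matrix Chernoff bound [13, Remark 5.3]). *Let $Z_i$ be finitely many independent random symmetric $d\times d$ matrices with $0\preceq Z_i\preceq\varepsilon\,\mathrm{Id}$ and $\sum_i\mathbb EZ_i=\mu\,\mathrm{Id}$. For $t\in[0,1]$,*

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iZ_i\Big)\le t\mu\Big)\le d\exp\Big(-\frac{(1-t)^2\mu}{2\varepsilon}\Big).$$

**Fact 2.3** (Betweenness [10]). *Given a finite set and a list of triples $(a,b,c)$ of distinct elements, it is NP-complete to decide whether some linear order places $b$ between $a$ and $c$ for every listed triple.*

## 3. Compatible preconditioners

### 3.1. Reformulation and algorithm

For a self-adjoint $\mathbf G=[G_{ij}]$ on $\mathcal H^n$, put $\mathbf S=\Delta\mathbf G\Delta^*$, so that

$$S_{ij}=G_{ij}-G_{i-1,j}-G_{i,j-1}+G_{i-1,j-1}.$$

Let $\mathbf L(\mathbf G)$ be the lower triangular operator with blocks $S_{ii}$ on the diagonal and $2S_{ij}$ below it. Its self-adjoint part is $\mathbf S$.

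**Proposition 3.1** (Polygon form). *The tuple $(D_1,\dots,D_n)$ is compatible if and only if there is $\mathbf G\succ0$ with*

$$G_{ii}+G_{i-1,i-1}-G_{i,i-1}-G_{i-1,i}=D_i\quad\forall i,\qquad\sum_{i=1}^n(G_{i,i-1}-G_{i-1,i})=0. \tag{3.1}$$

*For every such $\mathbf G$, the operator $\mathbf L(\mathbf G)$ is a coupling.*

*Proof.* Telescoping gives $\sum_{j=1}^{i-1}S_{ij}=G_{i,i-1}-G_{i-1,i-1}-G_{i,0}+G_{i-1,0}$. Hence the sum of all blocks of $\mathbf L(\mathbf G)$ is

$$\sum_iS_{ii}+2\sum_i(G_{i,i-1}-G_{ii})=\sum_i(G_{i,i-1}-G_{i-1,i}).$$

Moreover, $\langle\mathbf L(\mathbf G)\mathbf x,\mathbf x\rangle=\langle\mathbf G\Delta^*\mathbf x,\Delta^*\mathbf x\rangle$. This proves sufficiency.

Conversely, let $\mathbf L$ be a coupling. Let $\Delta^\dagger$ be the Moore–Penrose inverse of $\Delta$ and $\Pi_\Omega$ the projector onto $\Omega$. Then $\mathbf G=\Delta^\dagger\mathbf L_s(\Delta^\dagger)^*+\Pi_\Omega$ satisfies $\mathbf G\succ0$ and $\mathbf L(\mathbf G)=\mathbf L$, so (3.1) holds. ∎

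Write $G_{ij}=W_i^*W_j$ and regard the operators $W_i$ as the vertices of a closed polygon. Then (3.1) reads

$$(W_i-W_{i-1})^*(W_i-W_{i-1})=D_i,\qquad\sum_i(W_i^*W_{i-1}-W_{i-1}^*W_i)=0. \tag{3.2}$$

Thus the preconditioners are the squared sides, and the area given by the shoelace formula vanishes. The area condition is empty when $\mathcal H=\mathbb R$. It is the reason why the order of the operators matters in higher dimensions.

**Proposition 3.2** (Dual form). *Let $\mathcal H=\mathbb R^d$ and $n\ge3$. The compatible tuples form an open set. A tuple is compatible if and only if $\sum_i\operatorname{tr}(Y_iD_i)>0$ for all symmetric $Y_1,\dots,Y_n$ and skew-symmetric $K$, not all zero, such that the quadratic form*

$$\langle\mathbf J\mathbf y,\mathbf y\rangle=\sum_i\langle Y_i(y_i-y_{i-1}),y_i-y_{i-1}\rangle+\sum_i\langle Ky_{i-1},y_i\rangle$$

*is nonnegative on $\mathcal H^n$. For such $(Y_i,K)$, the symmetric matrix $\mathbf J$ is nonzero and vanishes on $\Omega$, and $\operatorname{tr}(\mathbf J\mathbf G)=\sum_i\operatorname{tr}(Y_iD_i)$ for every symmetric $\mathbf G$ satisfying (3.1).*

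*Proof.* Let $\Phi$ send a symmetric $\mathbf G$ to the left-hand sides of (3.1), which are $n$ symmetric matrices and one skew-symmetric matrix. Since $n\ge3$, the blocks $G_{i,i-1}$ can be chosen independently, so $\Phi$ is onto. Hence $\Phi(\{\mathbf G\succ0\})$ is an open convex cone. By separation, a point lies in this cone if and only if every nonzero linear functional that is nonnegative on the cone is positive at that point.

Every linear functional has the form $((D_i),N)\mapsto\sum_i\operatorname{tr}(Y_iD_i)+\frac12\operatorname{tr}(K^\top N)$. Testing on $\mathbf G=\mathbf y\mathbf y^\top$ shows that its composition with $\Phi$ is $\mathbf G\mapsto\operatorname{tr}(\mathbf J\mathbf G)$. The functional is therefore nonnegative on the cone exactly when $\mathbf J\succeq0$, and nonzero exactly when $\mathbf J\ne0$. Finally, the quadratic form vanishes on $\Omega$, so $\mathbf J\succeq0$ implies $\Omega\subseteq\ker\mathbf J$. ∎

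The following rules are proved in Appendix A.1.

**Lemma 3.3.**

1. *If $(D_i)$ is compatible and the linear map $V:\mathcal K\to\mathcal H$ is bounded and bounded below, then $(V^*D_iV)$ is compatible.*
2. *A finite orthogonal direct sum of tuples is compatible if and only if every summand is.*
3. *Rotating or reversing the list $(D_1,\dots,D_n)$ preserves compatibility.*
4. *Cut $\{1,\dots,n\}$ into consecutive nonempty intervals $I_1,\dots,I_m$ with $m\ge2$, and set $\widetilde D_a=\sum_{i\in I_a}D_i$. If $(\widetilde D_1,\dots,\widetilde D_m)$ is compatible, then $(D_i)$ has a coupling with $L_{ij}=0$ for distinct $i,j$ in the same interval.*

We now give an explicit solution of (3.1). Set

$$\kappa_n=\cot^2\frac{\pi}{2n}=\frac{1+\cos(\pi/n)}{1-\cos(\pi/n)}.$$

Suppose that $D\preceq D_i\preceq\kappa D$ for some preconditioner $D$, and that $\kappa<\kappa_\ell$ for an integer $3\le\ell\le n$. Define

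$$E=\frac{\kappa+1}{2}D,\qquad c=\cos\frac\pi\ell,\qquad q=\frac{\kappa-1}{(\kappa+1)c}<1,\qquad X_i=\frac{\mathrm{Id}-E^{-1}D_i}{c},$$

$$s_a=\sqrt{\frac2\ell}\,\sin\frac{a\pi}{\ell},\qquad f_k=\sum_{a=1}^{\ell-1-k}s_as_{a+k}.$$

Let $\mathbf E=\operatorname{diag}(E,\dots,E)$, let $(\mathbf X\mathbf y)_i=X_iy_{i-1}$, and put

$$\mathbf G=\frac12\Big(\mathbf E+\sum_{k=1}^{\ell-2}f_k\big(\mathbf E\mathbf X^k+(\mathbf E\mathbf X^k)^*\big)\Big). \tag{3.3}$$

The blocks of $\mathbf G$ are polynomials in $E$, $E^{-1}$ and the $D_i$, so no semidefinite program has to be solved.

> **Algorithm 1** (Splitting with prescribed preconditioners). Let $\mathbf L=\mathbf L(\mathbf G)$ with $\mathbf G$ from (3.3), and let $0<\lambda<\frac{1-q}{1+q}$. Choose $z_1^0,\dots,z_{n-1}^0\in\mathcal H$, and set $z_0^k=z_n^k=0$. For $k=0,1,\dots$, compute
>
> $$x_i^k=(D_i+A_i)^{-1}\Big(z_i^k-z_{i-1}^k-\sum_{j<i}L_{ij}x_j^k\Big),\qquad i=1,\dots,n,$$
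>
> $$z_i^{k+1}=z_i^k-\lambda E(x_i^k-x_{i+1}^k),\qquad i=1,\dots,n-1.$$

For $\kappa=1$ and $D=\mathrm{Id}$, this is the method of Malitsky and Tam [9] with its range $0<\lambda<1$.

### 3.2. Some realizations of the polygon condition

**Example 3.4** (Two and three operators). For $n=2$, condition (1.3) forces $L_{21}=-D_1-D_2$, and then $\Omega\subseteq\ker\mathbf L_s$ forces $D_1=D_2$. In that case $\langle\mathbf L\mathbf x,\mathbf x\rangle=\|x_1-x_2\|_{D_1}^2$. So a pair is compatible exactly when its members agree.

For $n=3$, the block row sums of $\mathbf S=\mathbf L_s$ vanish. This gives $S_{21}-S_{12}=S_{32}-S_{23}=S_{13}-S_{31}$, and the common value equals $\sum_{i,j}L_{ij}=0$. Solving the row sums yields $L_{ij}=D_k-D_i-D_j$ for $i>j$ and $\{i,j,k\}=\{1,2,3\}$. Restricting the quadratic form to $x_3=0$ shows that a triple is compatible exactly when

$$\begin{pmatrix}2D_1&D_3-D_1-D_2\\ D_3-D_1-D_2&2D_2\end{pmatrix}\succ0.$$

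**Example 3.5** (Commuting preconditioners). Let $n\ge3$. Positive numbers $\delta_1,\dots,\delta_n$ are compatible if and only if

$$\sqrt{\delta_i}<\sum_{j\ne i}\sqrt{\delta_j}\qquad\forall i. \tag{3.4}$$

Indeed, the vertices in (3.2) are linearly independent, so the triangle inequalities are strict. Conversely, if (3.4) holds, then for small $\eta>0$ there is a closed planar polygon with sides $\sqrt{\delta_i-2\eta}$. Adding $\eta\,\mathrm{Id}$ to the Gram matrix of its vertices gives a solution $\mathbf G\succ0$ of (3.1).

By Lemma 3.3(2), commuting matrices are compatible exactly when (3.4) holds on each joint eigenvector. Their order is irrelevant, and $\mathrm{Id}\preceq D_i\preceq\kappa\,\mathrm{Id}$ guarantees their compatibility exactly when $\kappa<(n-1)^2$.

**Example 3.6** (One more vector). The tuple $(D_1,\dots,D_n,\sum_iD_i)$ is always compatible, by Lemma 3.3(4) and Example 3.4. Taking $A_{n+1}=0$ gives the usual product space method. It accepts all preconditioners, but it stores $n$ vectors and inverts $\sum_iD_i$.

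### 3.3. Main theorems

The extremal tuple consists of $n$ equally rotated ellipses in the plane:

$$D_i^\star=\mathrm{Id}-\cos\frac\pi n\,R_i,\qquad R_i=R\Big(\frac{(2i-1)\pi}{2n}\Big),\qquad i=1,\dots,n. \tag{3.5}$$

Each $D_i^\star$ has eigenvalues $1\pm\cos(\pi/n)$, whose ratio is $\kappa_n$.

**Theorem 3.7** (Sharp condition number). *Let $n\ge3$.*

1. *If $D\preceq D_i\preceq\kappa D$ for a preconditioner $D$ and $\kappa<\kappa_n$, then $(D_1,\dots,D_n)$ is compatible. More precisely, let $3\le\ell\le n$ and $\kappa<\kappa_\ell$. Then (3.3) yields a coupling $\mathbf L=\mathbf L(\mathbf G)$ with $L_{ij}=0$ whenever $i$ and $j$ have cyclic distance at least $\ell$, and*

$$\frac{1-q}{1+q}\sum_{i=1}^n\|x_i-x_{i+1}\|_E^2\le2\langle\mathbf L\mathbf x,\mathbf x\rangle\le\frac{1+q}{1-q}\sum_{i=1}^n\|x_i-x_{i+1}\|_E^2. \tag{3.6}$$

2. *Under these assumptions, if (1.1) has a solution, then all sequences $(x_i^k)_k$ of Algorithm 1 converge weakly to one solution.*

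3. *The constant $\kappa_n$ is sharp in $\mathbb R^2$: the tuple $(t_iD_i^\star)$ is incompatible for all $t_1,\dots,t_n>0$. In dimension $2\cdot n!$, there is a tuple with $\mathrm{Id}\preceq D_i\preceq\kappa_n\mathrm{Id}$ that stays incompatible under every reordering and every positive rescaling of its members.*

| Threshold | $n=3$ | $n=4$ | $n=6$ | $n=10$ | $n\to\infty$ |
|---|---|---|---|---|---|
| Commuting preconditioners | $4$ | $9$ | $25$ | $81$ | $\sim n^2$ |
| Arbitrary preconditioners | $3$ | $3+2\sqrt2$ | $7+4\sqrt3$ | $\approx39.86$ | $\sim4n^2/\pi^2$ |

The next theorem shows that incompatibility is an obstruction for a much larger class of methods than (1.2). Let $\mathcal H=\mathbb R^d$ and $\mathbf A=\operatorname{diag}(A_1,\dots,A_n)$. A *frugal splitting with memory $m$* is a map on $\mathbb R^m$ of the form

$$T\mathbf z=\mathbf z-\mathbf C\mathbf z-\mathbf F\mathbf x,\qquad\mathbf x=(\mathbf A+\mathbf L)^{-1}\mathbf M\mathbf z.$$

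Here $\mathbf L$ is block lower triangular with $L_{ii}=D_i$. The real matrices $\mathbf L,\mathbf M,\mathbf C,\mathbf F$ are otherwise arbitrary but do not depend on $\mathbf A$. This covers every stationary method that calls the maps $(D_i+A_i)^{-1}$ once each, in the given order, and otherwise uses linear operations. We call the splitting:

- *consistent* if, for all maximally monotone $A_i$, the map $T$ has a fixed point exactly when (1.1) has a solution;
- *nonexpansive* if one Euclidean norm on $\mathbb R^m$ makes $T$ nonexpansive for all such $A_i$;
- *stable* if, for every $r\ge1$, the splitting obtained by tensoring all matrices with $\mathrm{Id}_{\mathbb R^r}$ has bounded orbits on every solvable problem (1.1) in $\mathcal H\otimes\mathbb R^r$.

The tensoring mirrors the usual requirement that a method with scalar coefficients work in every dimension.

**Theorem 3.8** (Necessity of compatibility). *Let $\mathcal H=\mathbb R^d$ with $d\ge2$. Every consistent frugal splitting has memory at least $(n-1)d$, and the following are equivalent.*

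- *(a) The tuple $(D_1,\dots,D_n)$ is compatible.*
- *(b) There is a consistent nonexpansive frugal splitting with memory $(n-1)d$.*
- *(c) There is a consistent stable frugal splitting with memory $(n-1)d$.*

Theorem 3.7 is proved in Section 5.2, and Theorem 3.8 in Appendix A.2.

## 4. The order of the operators

### 4.1. The set of compatible orders

The pairs $(A_i,D_i)$ may be listed in any order without changing (1.1). A *cyclic order* is a listing of $\{1,\dots,n\}$ up to rotation and reversal. By Lemma 3.3(3), compatibility depends only on the cyclic order. Below $\kappa_n$ every order is compatible. At $\kappa_n$, every pattern occurs.

**Theorem 4.1.**

1. *Let $n\ge3$ and let $\mathcal O$ be any set of cyclic orders. There are matrices with $\mathrm{Id}\preceq D_i\preceq\kappa_n\mathrm{Id}$ whose compatible cyclic orders are exactly those in $\mathcal O$.*
2. *It is NP-hard to decide whether given rational positive definite matrices $D_1,\dots,D_n$ have a compatible order. Here $n$ and the dimension are part of the input.*

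### 4.2. Preconditioners of which none dominates

Condition (3.4) suggests that compatibility should hold whenever each preconditioner is a small part of the total:

$$D_i\preceq\varepsilon\sum_{j=1}^nD_j\qquad\forall i. \tag{4.1}$$

For commuting matrices, $\varepsilon=1/2$ suffices. For general matrices in a fixed order, no $\varepsilon>0$ suffices. Indeed, $\sum_iD_i^\star=n\,\mathrm{Id}$, so the incompatible tuple (3.5) satisfies (4.1) with $\varepsilon=2/n$. If the order may be chosen, the answer depends on the dimension.

**Theorem 4.2.** *Let $\mathcal H=\mathbb R^d$.*

1. *If (4.1) holds with $\varepsilon\le1/(38\log(3d))$, then some order is compatible. The coupling can be chosen so that the resolvents are evaluated in three parallel stages.*
2. *For every $d\ge256$, there is a tuple that satisfies (4.1) with $\varepsilon\le23/\log d$ and is incompatible in every order.*

### 4.3. Comparisons with existing works

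#### 4.3.1. Graph-based splittings

Suppose that $\mathbf L_s$ is a graph Laplacian with positive semidefinite operator weights, as for the trees in [14]. Then $D_i\preceq\sum_{j\ne i}D_j$. Such couplings therefore cannot cover all tuples with $D\preceq D_i\preceq\kappa D$ once $\kappa>n-1$. The range in Theorem 3.7 is larger for every $n\ge3$, and it grows quadratically. Our couplings satisfy the assumptions on $\mathbf L$ in [2], so they can also be used in the semimonotone and forward-backward settings of that paper, subject to its remaining hypotheses.

#### 4.3.2. Semidefinite completion

Without the area condition, one seeks a positive semidefinite block matrix with diagonal blocks $D_i$ and zero block row sums. For scalars, the polygon inequality is the classical answer; see Delorme and Poljak [5]. Saunderson, Chandrasekaran, Parrilo and Willsky [12] give a coherence condition that amounts to (4.1) with $\varepsilon<1/2$. That problem does not depend on the order, and their constant does not depend on the dimension. Theorems 4.1 and 4.2 show that both properties fail for splitting methods.

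Formula (3.3) solves a completion problem on a cycle, whose real scalar version was settled by Barrett, Johnson and Tarazaga [4]. The weights $f_k$ are the coefficients of Fejér's extremal trigonometric polynomial [6]. Haagerup and de la Harpe [7] related Fejér's inequality to Hilbert space contractions.

## 5. Proofs of the main theorems

### 5.1. Fundamental inequality

All our incompatible examples come from one inequality.

**Lemma 5.1.** *Let $n\ge3$ and let $(D_1,\dots,D_n)$ be compatible on $\mathbb R^2$. Let $e_0,\dots,e_n$ be nonzero vectors with arguments $\varphi_0<\varphi_1<\dots<\varphi_n=\varphi_0+\pi$. Then*

$$\sum_{i=1}^n\frac{\langle D_ie_{i-1},e_i\rangle}{\det(e_{i-1},e_i)}>0. \tag{5.1}$$

*Proof.* Choose vertices satisfying (3.2) with $[W_1\ \cdots\ W_n]$ invertible. Subtracting $W_n$ from all vertices preserves (3.2), because it changes $\sum_iW_i^\top W_{i-1}$ by a symmetric matrix. We may therefore assume that $W_0=W_n=0$ and that $[W_1\ \cdots\ W_{n-1}]$ is injective. Set

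$$h_i=W_ie_i,\qquad\omega_i=\frac1{\det(e_{i-1},e_i)}>0,\qquad r_i=\det(e_0,e_i).$$

Then $r_0=r_n=0$, and $r_i>0$ for $0<i<n$.

Every $2\times2$ matrix $B$ satisfies $u^\top Bv-v^\top Bu=(B_{12}-B_{21})\det(u,v)$. Apply this to $B=W_i^\top W_{i-1}$, $u=e_{i-1}$ and $v=e_i$. The area condition gives

$$\sum_i\omega_i\langle W_ie_{i-1},W_{i-1}e_i\rangle=\sum_i\omega_i\langle h_i,h_{i-1}\rangle.$$

Expanding $D_i$ by (3.2), we find that the sum in (5.1) equals

$$\sum_{i=1}^{n-1}\langle W_i(\omega_ie_{i-1}+\omega_{i+1}e_{i+1}),h_i\rangle-2\sum_{i=2}^{n-1}\omega_i\langle h_i,h_{i-1}\rangle.$$

The vector $\omega_ie_{i-1}+\omega_{i+1}e_{i+1}$ has zero determinant with $e_i$, so it is a multiple of $e_i$. Taking its determinant with $e_0$ shows that the factor is $(\omega_ir_{i-1}+\omega_{i+1}r_{i+1})/r_i$. Hence the last display equals

$$\sum_{i=2}^{n-1}\omega_ir_{i-1}r_i\Big\|\frac{h_i}{r_i}-\frac{h_{i-1}}{r_{i-1}}\Big\|^2.$$

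This is positive because $h_1$ and $h_2$ are linearly independent. ∎

### 5.2. The sharp condition number

*Proof of Theorem 3.7.* (1) Replace $D_i$ by $E^{-1/2}D_iE^{-1/2}$. This transforms $\mathbf G$ and $\mathbf L(\mathbf G)$ by the same congruence, so we may assume that $E=\mathrm{Id}$. Then the $X_i$ are self-adjoint and $\|\mathbf X\|=\max_i\|X_i\|\le q$.

We have $\sum_{a=1}^{\ell-1}s_a^2=1$, $s_0=s_\ell=0$ and $s_{a-1}+s_{a+1}=2cs_a$. Multiplying the last identity by $s_a$ and summing gives $f_1=c$.

The nonzero blocks of $\mathbf X^k$ are in positions $(i,i-k)$. Since only $1\le k\le n-2$ occurs in (3.3),

$$G_{ii}=\tfrac12\mathrm{Id},\qquad G_{i,i-1}=G_{i-1,i}=\tfrac c2X_i=\tfrac12(\mathrm{Id}-D_i).$$

Thus (3.1) holds. This step does not use $q<1$. Also, $G_{ij}=0$ at cyclic distance greater than $\ell-2$, so $L_{ij}=0$ at cyclic distance at least $\ell$.

To bound $\mathbf G$, pass to the complexification. For $t\in\mathbb R$, set $\mathbf Z=e^{\mathrm it}\mathbf X$ and

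$$\mathbf P(t)=\mathrm{Id}+\sum_{k\ge1}\big(\mathbf Z^k+(\mathbf Z^*)^k\big).$$

This is the self-adjoint part of $(\mathrm{Id}+\mathbf Z)(\mathrm{Id}-\mathbf Z)^{-1}$. For $\mathbf y=(\mathrm{Id}-\mathbf Z)\mathbf u$, we therefore have

$$\langle\mathbf P(t)\mathbf y,\mathbf y\rangle=\|\mathbf u\|^2-\|\mathbf Z\mathbf u\|^2,\qquad\|\mathbf u\|-\|\mathbf Z\mathbf u\|\le\|\mathbf y\|\le\|\mathbf u\|+\|\mathbf Z\mathbf u\|.$$

It follows that

$$\frac{1-q}{1+q}\,\mathrm{Id}\preceq\mathbf P(t)\preceq\frac{1+q}{1-q}\,\mathrm{Id}.$$

The function

$$p(t)=\Big|\sum_{a=1}^{\ell-1}s_ae^{\mathrm iat}\Big|^2=1+2\sum_{k=1}^{\ell-2}f_k\cos kt$$

is nonnegative with mean one, and $2\mathbf G=\frac1{2\pi}\int_0^{2\pi}p(t)\mathbf P(t)\,dt$. Hence $2\mathbf G$ satisfies the same two bounds as $\mathbf P(t)$. Proposition 3.1 shows that $\mathbf L(\mathbf G)$ is a coupling, and evaluating the bounds at $\Delta^*\mathbf x$ gives (3.6).

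(2) Define $\mathbf M$ by $(\mathbf M^*\mathbf x)_i=E^{1/2}(x_i-x_{i+1})$ for $i<n$. By (3.6), Fact 2.1 applies with $2\beta=\frac{1-q}{1+q}$. Multiplying each component of $\mathbf z^k$ by $E^{1/2}$ turns (1.2) into Algorithm 1.

(3) Take $e_i=e(i\pi/n)$ for $0\le i\le n$. Since $R_ie_{i-1}=e_i$,

$$\langle D_i^\star e_{i-1},e_i\rangle=\cos\frac\pi n-\cos\frac\pi n=0.$$

So (5.1) fails for $(t_iD_i^\star)$. For the second claim, take the direct sum of all $n!$ reorderings of (3.5) and divide by $1-\cos(\pi/n)$. After any reordering and rescaling, one summand has the form $(t_iD_i^\star)$, and Lemma 3.3(2) applies. ∎

### 5.3. The set of compatible orders

**Lemma 5.2.** *The tuple (3.5) is compatible in every cyclic order other than $(1,2,\dots,n)$.*

*Proof.* Suppose that $(D^\star_{\sigma(1)},\dots,D^\star_{\sigma(n)})$ is incompatible. Form $\mathbf G$ by (3.3) with $\ell=n$, $E=\mathrm{Id}$ and $X_i=R_{\sigma(i)}$. As in Section 5.2, it satisfies (3.1). Since $\mathbf X$ is orthogonal,

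$$2\mathbf G=\Psi\Psi^\top,\qquad\text{where}\quad\Psi=\sum_{a=1}^{n-1}s_a\mathbf X^a.$$

The blocks of $\Psi$ are $\Psi_{ii}=0$ and $\Psi_{i,i-a}=s_aX_iX_{i-1}\cdots X_{i-a+1}$.

Proposition 3.2 provides a nonzero $\mathbf J\succeq0$ with $\operatorname{tr}(\mathbf J\mathbf G)\le0$. Hence $\mathbf J\Psi=0$. The only possibly nonzero blocks in row $i$ of $\mathbf J$ are $J_{i,i-1}$, $J_{ii}$ and $J_{i,i+1}$, and they sum to zero. The blocks $(i,i-1)$ and $(i,i+1)$ of $\mathbf J\Psi=0$ read

$$(s_1J_{ii}+s_2J_{i,i+1}X_{i+1})X_i=0,$$

$$(s_{n-2}J_{i,i-1}+s_{n-1}J_{ii}X_i)X_{i-1}\cdots X_{i-n+2}=0.$$

Since $s_2/s_1=s_{n-2}/s_{n-1}=2c$ and $X_i^2=\mathrm{Id}$, we obtain

$$2cJ_{i,i+1}=-J_{ii}X_{i+1},\qquad2cJ_{i,i-1}=-J_{ii}X_i. \tag{5.2}$$

If some $J_{ii}$ vanished, then (5.2) and symmetry would give $J_{i+1,i}=0$ and $J_{i+1,i+1}=0$. Continuing around the cycle would give $\mathbf J=0$. Thus every $J_{ii}$ is nonzero.

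By (5.2), the zero row sums give $J_{ii}(2c\,\mathrm{Id}-X_i-X_{i+1})=0$. So $2\cos(\pi/n)$ is an eigenvalue of $X_i+X_{i+1}$ for every $i$. The eigenvalues of $R_a+R_b$ are $\pm2\cos(\pi(a-b)/n)$. Hence $\sigma(i+1)-\sigma(i)\equiv\pm1\pmod n$ for every $i$, and $\sigma$ defines the cyclic order $(1,2,\dots,n)$. ∎

*Proof of Theorem 4.1.* (1) By Lemma 5.2 and Theorem 3.7(3), each cyclic order is the only incompatible order of some relabelling of (3.5). Take the direct sum of these relabellings over the cyclic orders outside $\mathcal O$, and divide by $1-\cos(\pi/n)$. If there are no such orders, take $D_i=\mathrm{Id}$.

(2) For $k=1,\dots,4$, let $B_k=5\,\mathrm{Id}-4R((k-1)\pi/4)$. These are positive definite integer matrices with $B_1+B_3=B_2+B_4$. Given distinct indices $i_1,\dots,i_4$, define a tuple on $\mathbb R^2$ by

$$D_{i_k}=B_k,\qquad D_i=\eta n^{-2}\,\mathrm{Id}\quad\text{for all other }i. \tag{5.3}$$

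We claim that the following holds for some rational $\eta>0$ independent of $n$: a cyclic order is compatible for (5.3) exactly when the chords $\{i_1,i_3\}$ and $\{i_2,i_4\}$ do not cross.

Suppose that the chords do not cross. Up to rotation, the induced order of $B_1,\dots,B_4$ consists of two consecutive pairs with equal sums. It is compatible by Lemma 3.3 and Example 3.4. Rotate the full list to start at some $i_k$, and cut it into four intervals starting at the four marked indices. Each interval sum is within $\eta$ of the corresponding $B_k$. For small $\eta$, the openness in Proposition 3.2 and Lemma 3.3(4) give compatibility.

Suppose that the chords cross. Up to rotation and reversal, the list starts with $i_1$ and contains $i_1,\dots,i_4$ in this order. Let $\psi_k=(2k-1)\pi/8$ for $0\le k\le4$. Then

$$\langle B_ke(\psi_{k-1}),e(\psi_k)\rangle=5\cos\frac\pi4-4<0.$$

Let $m_k<n$ be the number of unmarked indices between $i_k$ and the next marked index. In (5.1), assign to $i_k$ the angles $\psi_{k-1}$ and $\psi_k-m_k\delta/n$. Assign to each of the next $m_k$ indices an angular step $\delta/n$. By continuity, there are absolute constants $\delta\in(0,\pi/8)$ and $c_0>0$ such that the four marked terms sum to at most $-c_0$. The other terms sum to at most $\eta n^{-1}\cot(\delta/n)\le\eta/\delta$. Thus (5.1) fails if $\eta<c_0\delta$, which proves the claim.

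Now take an instance of the problem in Fact 2.3 on $\{1,\dots,n-1\}$. Cutting a cyclic order at $n$ gives a linear order, up to reversal. Exactly one of the three pairings of $\{n,a,b,c\}$ crosses, and it is $\{n,b\},\{a,c\}$ precisely when $b$ lies between $a$ and $c$. For each listed triple, forbid the other two crossings by two tuples of the form (5.3). Their direct sum is computable in polynomial time, and it has a compatible order exactly when the instance is satisfiable. ∎

### 5.4. The logarithmic threshold

*Proof of Theorem 4.2.* (1) By Lemma 3.3(1), we may assume that $\sum_iD_i=\mathrm{Id}$. Assign the indices independently and uniformly to three groups, with sums $\widetilde D_1,\widetilde D_2,\widetilde D_3$. Apply Fact 2.2 with $\mu=1/3$ and $t=3/5$. The probability that some $\widetilde D_a$ has an eigenvalue at most $1/5$ is at most $3d\exp(-2/(75\varepsilon))<1$.

Hence some assignment satisfies $\nu\,\mathrm{Id}\preceq\widetilde D_a\preceq(1-2\nu)\mathrm{Id}$ for all $a$, with $\nu>1/5$. Since $(1-2\nu)/\nu<3=\kappa_3$, the three sums are compatible. List the groups consecutively and apply Lemma 3.3(4).

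(2) Let $m=\lfloor\log d/\log16\rfloor\ge2$ and $n=2m$. For each $m$-element set $I\subset\{1,\dots,n\}$, define quadratic forms in $(u,v,y)\in\mathbb R\times\mathbb R\times\mathbb R^n$ by

$$g_i=(v-y_i)^2+\sum_{j\notin I}y_j^2\quad(i\in I),\qquad g_i=(u+y_i)^2+\sum_{j\in I}y_j^2\quad(i\notin I).$$

Each $g_i$ is at most $2\|(u,v,y)\|^2$. From $(a\pm b)^2\ge a^2/2-b^2$, we get

$$\sum_ig_i\ge\frac m2(u^2+v^2)+(m-1)\|y\|^2\ge\frac m2\|(u,v,y)\|^2.$$

Thus the preconditioners with quadratic forms $g_i+\eta\|\cdot\|^2$ satisfy (4.1) with $\varepsilon=4/m$ for every $\eta>0$. Take their direct sum over all $I$. Its dimension is $(2m+2)\binom{2m}{m}\le16^m\le d$, and we add identity blocks to reach dimension $d$. The resulting tuple satisfies (4.1) with

$$\varepsilon=\frac4m\le\frac{8\log16}{\log d}\le\frac{23}{\log d}.$$

Fix any order and relabel it as $1,\dots,n$. Consider the summand with $I=\{1,\dots,m\}$. For $0<\rho<1/m$, embed $\mathbb R^2$ into it by

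$$V(u,v)=(u,v,y),\qquad y_i=\rho iu,\quad y_{m+i}=\rho iv\quad(1\le i\le m).$$

With $c_m=\sum_{j=1}^mj^2$, we have for $1\le i\le m$

$$g_i(V(u,v))=g_{m+i}(V(-v,u))=(v-\rho iu)^2+\rho^2c_mv^2.$$

Let $p_0=-1$, $p_m=1$, and $p_i=\rho(i+\frac12)$ for $0<i<m$. The vectors $e_i=(1,p_i)$ and $e_{m+i}=(-p_i,1)$, for $0\le i\le m$, satisfy the hypotheses of Lemma 5.1. For the forms $g_j\circ V$, the terms $i$ and $m+i$ of (5.1) both equal

$$\frac{(p_{i-1}-\rho i)(p_i-\rho i)+\rho^2c_mp_{i-1}p_i}{p_i-p_{i-1}}=\begin{cases}-\rho/2+O(\rho^2),&i\in\{1,m\},\\ -\rho/4+O(\rho^3),&1<i<m,\end{cases}$$

as $\rho\to0$ with $m$ fixed. Choose $\rho$ so that all terms are negative. Then choose $\eta>0$ so that they remain negative after $\eta\|V\cdot\|^2$ is added to each form. Neither choice depends on the order. By Lemma 5.1 and Lemma 3.3(1), the order is incompatible. ∎

## 6. Concluding remarks

Noncommuting preconditioners must satisfy an area condition that has no scalar counterpart. They can always be combined with minimal memory when they lie within a factor less than $\cot^2(\pi/2n)$ of a common metric. From that value on, the choice of order becomes part of the problem. Our negative results concern the stationary frugal splittings of Theorem 3.8, and the constants $38$ and $23$ are not optimized. We have not determined the least memory between $(n-1)d+1$ and $nd$ that a given incompatible tuple requires.

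## Appendix A. Omitted proofs

### A.1. Proof of Lemma 3.3

For (1), $[V^*L_{ij}V]$ is a coupling. For (2), a direct sum of couplings is a coupling, and the converse follows from (1). For (3), apply Proposition 3.1 to $[G_{i+1,j+1}]$ and $[G_{-i,-j}]$.

For (4), let $\widetilde{\mathbf L}$ be a coupling of the sums. Define $(\mathbf P\mathbf x)_a=\widetilde D_a^{-1}\sum_{i\in I_a}D_ix_i$ and

$$\mathbf L=\operatorname{diag}(D_i)+\mathbf P^*\big(\widetilde{\mathbf L}-\operatorname{diag}(\widetilde D_a)\big)\mathbf P.$$

This operator is lower triangular and has the required diagonal and zero blocks. Since $\mathbf P(x,\dots,x)=(x,\dots,x)$, its blocks sum to zero. Finally,

$$\langle\mathbf L\mathbf x,\mathbf x\rangle=\sum_a\sum_{i\in I_a}\|x_i-(\mathbf P\mathbf x)_a\|_{D_i}^2+\langle\widetilde{\mathbf L}\mathbf P\mathbf x,\mathbf P\mathbf x\rangle,$$

which is at least a positive multiple of $\operatorname{dist}(\mathbf x,\Omega)^2$. ∎

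### A.2. Proof of Theorem 3.8

Suppose that (a) holds, and consider (1.2) with $\mathbf M,\beta,\lambda$ as in Fact 2.1. For two inputs, monotonicity gives

$$\langle\mathbf z-\mathbf z',\mathbf M^*(\mathbf x-\mathbf x')\rangle\ge\langle\mathbf L(\mathbf x-\mathbf x'),\mathbf x-\mathbf x'\rangle\ge\beta\|\mathbf M^*(\mathbf x-\mathbf x')\|^2.$$

So the splitting is nonexpansive. It is consistent and stable by Fact 2.1, since tensoring preserves (1.3). This proves (b) and (c).

We prove the remaining claims in three steps. Steps 1 and 2 adapt arguments of [1, 9] to matrix coefficients. Step 3 uses the diagonal scaling technique of robust control; compare [8].

**Step 1 (Consequences of consistency).** Suppose that $\mathbf C\mathbf z+\mathbf F\mathbf x=0$, and put $\mathbf a=\mathbf M\mathbf z-\mathbf L\mathbf x$. Then $\mathbf z$ is a fixed point whenever $\mathbf a\in\mathbf A\mathbf x$. Taking $A_i$ to be the normal cone of $\{x_i\}$ shows that $\mathbf x\in\Omega$. Taking $A_i\equiv a_i$ shows that $\mathbf a\in\Omega^\perp$.

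Every pair $(\mathbf x,\mathbf a)\in\Omega\times\Omega^\perp$ arises in this way. Indeed, the problem with $A_iu=a_i+u-x_i$ is solvable, so there is a fixed point. Its pair $(\mathbf x',\mathbf a')$ satisfies $\mathbf a'-\mathbf a=\mathbf x'-\mathbf x\in\Omega\cap\Omega^\perp=\{0\}$.

The pairs with $\mathbf x=0$ give $\operatorname{ran}\mathbf M\supseteq\Omega^\perp$, so $m\ge(n-1)d$. If equality holds, then $\mathbf M$ is a bijection onto $\Omega^\perp$, and the same pairs give $\mathbf C=0$. It follows that $\ker\mathbf F=\Omega$ and $\mathbf L\Omega\subseteq\Omega^\perp$. The latter means that $\sum_{i,j}L_{ij}=0$. In the variable $\mathbf w=\mathbf M\mathbf z\in\Omega^\perp$, the splitting becomes

$$T\mathbf w=\mathbf w-\mathbf N(\mathbf A+\mathbf L)^{-1}\mathbf w,$$

where $\mathbf N=\mathbf M\mathbf F$ has kernel $\Omega$ and range $\Omega^\perp$. It remains to prove the inequality in (1.3).

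**Step 2 ((b) implies (a)).** Let the norm be given by $\mathbf Q\succ0$ on $\Omega^\perp$. Call $(\mathbf x,\mathbf a)$ *feasible* if $\mathbf a+\mathbf L\mathbf x\in\Omega^\perp$ and $\langle a_i,x_i\rangle\ge0$ for all $i$. For such a pair, each set $\{(0,0),(x_i,a_i)\}$ extends to the graph of a maximally monotone $A_i$. Comparing $T(\mathbf a+\mathbf L\mathbf x)$ with $T0=0$ gives

$$2\langle\mathbf a+\mathbf L\mathbf x,\mathbf Q\mathbf N\mathbf x\rangle\ge\|\mathbf N\mathbf x\|_{\mathbf Q}^2. \tag{A.1}$$

Let $\mathbf x$ have a single nonzero block $x_i$. A feasible $\mathbf a$ supported in another block exists. It stays feasible when we add any $\mathbf b\in\Omega^\perp$ with $\langle\mathbf b,\mathbf x\rangle\ge0$. Scaling $\mathbf b$ in (A.1) gives $\langle\mathbf b,\mathbf Q\mathbf N\mathbf x\rangle\ge0$ for all such $\mathbf b$. Hence $\mathbf Q\mathbf N\mathbf x=\theta_i\Pi_{\Omega^\perp}\mathbf x$ with $\theta_i\ge0$.

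By linearity, $\theta_i$ does not depend on $x_i$. Since $\ker\mathbf N=\Omega$, all $\theta_i$ equal one number $\theta>0$. Thus $\mathbf Q\mathbf N=\theta\Pi_{\Omega^\perp}$.

Now let $\mathbf x$ be any vector for which $x_1$ and $x_2$ are linearly independent. Then $x_1^\perp+x_2^\perp=\mathcal H$, so there is a feasible $\mathbf a$ with $a_i\perp x_i$ for all $i$. Inequality (A.1) becomes $2\theta\langle\mathbf L\mathbf x,\mathbf x\rangle\ge\|\mathbf N\mathbf x\|_{\mathbf Q}^2$. Such $\mathbf x$ are dense because $d\ge2$, and (1.3) follows.

**Step 3 ((c) implies (a)).** Fix $\xi\in\mathbb C\setminus\{0\}$ with $\operatorname{Re}\xi>-1/2$, so that $|1+1/\xi|>1$. Identify $\mathcal H\otimes\mathbb R^{2r}$ with $(\mathbb C^d)^r$, and take complex inner products linear in the first argument. For $\mathbf x$ with blocks in this space, set

$$\phi_i(\mathbf x)=\operatorname{Re}\langle((\mathbf L+\xi\mathbf N)\mathbf x)_i,x_i\rangle.$$

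As $r$ and $\mathbf x$ vary, the vectors $(\phi_i(\mathbf x))_i$ form a convex cone in $\mathbb R^n$, since concatenation adds them.

This cone misses the open negative orthant. Otherwise, for some $\mathbf x$, the vector $\mathbf a=-(\mathbf L+\xi\mathbf N)\mathbf x$ satisfies $\operatorname{Re}\langle a_i,x_i\rangle>0$ for all $i$. The complex linear maps

$$A_iu=\frac{\langle u,a_i\rangle}{\langle x_i,a_i\rangle}\,a_i$$

are then maximally monotone, and $A_ix_i=a_i$. The vector $\mathbf w=(\mathbf A+\mathbf L)\mathbf x=-\xi\mathbf N\mathbf x$ is nonzero and satisfies $T\mathbf w=(1+1/\xi)\mathbf w$. Since $T$ is complex linear and $0$ solves (1.1), this contradicts stability.

By separation, there is $\Theta_\xi=\operatorname{diag}(\theta_i\mathrm{Id})$ with $\theta_i\ge0$ and $\sum_i\theta_i=n$ such that

$$\operatorname{Re}\langle\Theta_\xi(\mathbf L+\xi\mathbf N)\mathbf x,\mathbf x\rangle\ge0\qquad\forall\mathbf x\in\mathbb C^{nd}. \tag{A.2}$$

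Fix $s>-1/2$, take $\xi=s+\mathrm i\tau$, and let $\tau\to\infty$ along a sequence for which $\Theta_\xi\to\Theta$. Dividing (A.2) by $\tau$ gives $\operatorname{Im}\langle\Theta\mathbf N\mathbf x,\mathbf x\rangle\le0$ for all $\mathbf x$. Conjugating $\mathbf x$ reverses the sign, so the real matrix $\Theta\mathbf N$ is symmetric. Thus $\Theta\Omega\subseteq\ker\mathbf N^\top=\Omega$. This forces $\Theta=\mathrm{Id}$, and therefore $\mathbf N=\mathbf N^\top$.

For real $\mathbf x$, inequality (A.2) reads $\langle\Theta_\xi(\mathbf L+s\mathbf N)\mathbf x,\mathbf x\rangle\ge0$. In the limit, $\mathbf L_s+s\mathbf N\succeq0$, and this holds for every $s>-1/2$. Letting $s\to\infty$ and $s\to-1/2$ gives $\mathbf L_s\succeq\frac12\mathbf N\succeq0$. Since $\ker\mathbf N=\Omega$, condition (1.3) holds. ∎
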